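# Short Proofs of Optimality Conditions and a Corrected Convergence Theorem for Non-Lipschitz Mathematical Programs with Switching Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We revisit the two principal results of Lv, Peng and Wan on mathematical programs with switching constraints (MPSCs) whose objective contains the term $\|Dx\|_p^p$, $0<p<1$. The first says that local minimizers are M-stationary under the relaxed constant positive linear dependence condition (MPSC-RCPLD). We prove it at full strength by a short argument that cites no other result. The second says that limits of second-order points of an approximation method are S-stationary under the Mangasarian–Fromovitz qualification (MPSC-MF). We show that it is false, even under the linear independence qualification (MPSC-LI), and give a short proof of a corrected version. For $C^2$ data, under MPSC-LI and with both approximation parameters tending to zero, the limit is M-stationary. It is S-stationary if, in addition, $\|x^k-\bar x\|=o(t_k^{1/3})$, where $t_k$ is the relaxation parameter. Here $o$ cannot be replaced by $O$.

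**Keywords:** switching constraint; non-Lipschitz objective; M-stationarity; constraint qualification; relaxation method

## 1. Introduction

A switching constraint requires at least one of two functions to vanish. Standard constraint qualifications fail where both vanish, so Mehlitz [2] introduced weak (W-), Mordukhovich (M-) and strong (S-) stationarity for MPSCs and studied them through branch problems. Li and Guo [3] developed weaker qualifications. Kanzow, Mehlitz and Steck [4] adapted the relaxation of Scholtes [5] and obtained W-stationary limits.

Following the work of Guo and Chen [6] on complementarity constraints, Lv, Peng and Wan [1] added a non-Lipschitz sparsity term to the objective. They do not label one theorem as the main one, so we treat both candidates: the optimality theorem [1] (Theorem 3) and the convergence theorem announced in their abstract [1] (Theorem 8).

The proof of the optimality theorem in [1] uses slack variables, regular and limiting normal cones, index sets that move with the iterates, and a Carathéodory-type lemma. The closest other work we know is that of Xu and Ye [7], for Lipschitz objectives. Their direct proof for disjunctive systems uses a slack variable, generators of normal cones and the same lemma. They also show that MPSC-RCPLD coincides with a piecewise RCPLD, which opens a second route through the nonlinear programming theorem of Andreani, Haeser, Schuverdt and Silva [8].

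The contributions of this paper are the following.

1. We prove [1] (Theorem 3) at full strength from Fermat's rule, compactness and linear algebra. The proof penalizes one branch in the original variables and takes a sparsest multiplier. It needs no slack variables, normal cones, comparison of qualifications or subsequence that freezes index sets.
2. We show that [1] (Theorem 8) is false, so it has no proof at full strength. Under MPSC-MF the limit need not even be M-stationary. Under MPSC-LI it need not be S-stationary.
3. We prove a corrected theorem from one estimate. For $C^2$ data and vanishing approximation parameters, MPSC-LI and the second-order necessary condition force the multipliers of the relaxed switching constraints to be $O(t_k^{-1/3})$. This gives M-stationarity, and S-stationarity when $\|x^k-\bar x\|=o(t_k^{1/3})$.

The tools in the first item are classical, and the gain lies in the steps that are removed. Branches are used as in [2], and the treatment of the non-Lipschitz term follows [1,6]. The penalty argument goes back to McShane [9]; see also [10]. The sparsest-multiplier step is Carathéodory's argument, used for RCPLD in [8]. In the third item, testing along a tangent to the relaxed constraint is an idea of Scholtes [5], who obtained M-stationarity in this way for complementarity constraints. We know of no earlier statement of the $t_k^{-1/3}$ bound for MPSCs.

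Section 2 fixes the notation. Section 3 proves the optimality theorem, Section 4 treats the approximation method, and Section 5 concludes.

## 2. Notations and Preliminaries

Let $0<p<1$, and let $D$ be a matrix with rows $D_1^T,\dots,D_s^T$. We consider

$$
\begin{aligned}
\min_{x\in\mathbb R^n}\quad & F(x)=f(x)+\|Dx\|_p^p\\
\text{s.t.}\quad & g_i(x)\le0\ (i\in\mathcal I),\quad h_j(x)=0\ (j\in\mathcal J),\quad G_\ell(x)H_\ell(x)=0\ (\ell\in\mathcal K),
\end{aligned}\tag{1}
$$

where the index sets are finite and $f,g_i,h_j,G_\ell,H_\ell$ are $C^1$. For a feasible point $\bar x$, put

$$
\begin{gathered}
I_{D0}=\{r:D_r^T\bar x=0\},\qquad I_{D\ne}=\{r:D_r^T\bar x\ne0\},\qquad I_g=\{i:g_i(\bar x)=0\},\\
I_G=\{\ell:G_\ell(\bar x)=0\ne H_\ell(\bar x)\},\qquad I_H=\{\ell:H_\ell(\bar x)=0\ne G_\ell(\bar x)\},\\
I_{GH}=\{\ell:G_\ell(\bar x)=H_\ell(\bar x)=0\}.
\end{gathered}
$$

The function

$$\varphi(x)=f(x)+\sum_{r\in I_{D\ne}}|D_r^Tx|^p$$

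is $C^1$ near $\bar x$. It equals $F$ wherever $D_r^Tx=0$ for all $r\in I_{D0}$.

For $z=(\lambda,\mu,\nu,\alpha,\beta)$, write

$$
\Gamma(x,z)=\sum_{r\in I_{D0}}\lambda_rD_r+\sum_{i\in I_g}\mu_i\nabla g_i(x)+\sum_{j\in\mathcal J}\nu_j\nabla h_j(x)+\sum_{\ell\in\mathcal K}\big[\alpha_\ell\nabla G_\ell(x)+\beta_\ell\nabla H_\ell(x)\big].
$$

We call $z$ *admissible* if $\mu\ge0$, $\alpha_\ell=0$ on $I_H$, and $\beta_\ell=0$ on $I_G$.

Families of functions are indexed, so repeated members count separately. We use

$$
\mathcal E=\{D_r^Tx\}_{r\in I_{D0}}\cup\{h_j\}_{j\in\mathcal J}\cup\{G_\ell\}_{\ell\in I_G}\cup\{H_\ell\}_{\ell\in I_H},\qquad
\mathcal A=\{g_i\}_{i\in I_g}\cup\{G_\ell,H_\ell\}_{\ell\in I_{GH}}.
$$

A family is *independent at $x$* if its gradients at $x$ are linearly independent, and *dependent at $x$* otherwise.

## 3. Optimality Conditions for Non-Lipschitz MPSCs

### 3.1. Stationarity and Qualifications

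The next two definitions restate the parts of [1] (Definitions 7 and 8) that we need.

**Definition 1.** A feasible point $\bar x$ is *W-stationary* if $\nabla\varphi(\bar x)+\Gamma(\bar x,z)=0$ for some admissible $z$, called a *multiplier*. It is *M-stationary* if some multiplier has $\alpha_\ell\beta_\ell=0$ on $I_{GH}$. It is *S-stationary* if some multiplier has $\alpha_\ell=\beta_\ell=0$ on $I_{GH}$.

**Definition 2.** Let $\bar x$ be feasible.

(a) *MPSC-LI* holds if $\mathcal E\cup\mathcal A$ is independent at $\bar x$.

(b) *MPSC-MF* holds if $z=0$ is the only admissible solution of $\Gamma(\bar x,z)=0$.

(c) Let $\mathcal B\subseteq\mathcal E$ be such that its gradients at $\bar x$ form a basis of the span of the gradients of $\mathcal E$ at $\bar x$. *MPSC-RCPLD* holds if there is a neighborhood of $\bar x$ with two properties.

- (i) The gradients of $\mathcal E$ have constant rank on it.
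- (ii) Let $\mathcal C\subseteq\mathcal A$. Suppose that $\sum_{c\in\mathcal B\cup\mathcal C}w_c\nabla c(\bar x)=0$ for some $w\ne0$ with $w_{g_i}\ge0$ on $I_g$ and $w_{G_\ell}w_{H_\ell}=0$ on $I_{GH}$, absent coefficients being zero. Then $\mathcal B\cup\mathcal C$ is dependent at every point of the neighborhood.

MPSC-LI implies both other qualifications, and it makes the multiplier unique.

### 3.2. The Optimality Theorem

The first assertion below is [1] (Theorem 3).

**Theorem 1.** *Let $\bar x$ be a local minimizer of (1) at which MPSC-RCPLD holds. Then $\bar x$ is M-stationary. Moreover, for every partition $(\eta_1,\eta_2)$ of $I_{GH}$ there is a multiplier with $\beta_\ell=0$ on $\eta_1$ and $\alpha_\ell=0$ on $\eta_2$.*

**Proof.** Exchanging the names of $G_\ell$ and $H_\ell$ for $\ell\in\eta_2$, we may assume that $\eta_1=I_{GH}$. Put $\mathcal S=\{g_i\}_{i\in I_g}\cup\{G_\ell\}_{\ell\in I_{GH}}$ and

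$$P(x)=\sum_{i\in I_g}\max\{g_i(x),0\}^2+\sum_{\ell\in I_{GH}}G_\ell(x)^2+\sum_{c\in\mathcal E}c(x)^2 .$$

*Penalize.* On a small closed ball $U$ centered at $\bar x$, every zero $x$ of $P$ is feasible and satisfies $\varphi(x)=F(x)\ge\varphi(\bar x)$. Let $x^k$ minimize $\varphi(x)+\|x-\bar x\|^2+kP(x)$ over $U$. The minimum is at most $\varphi(\bar x)$. Hence every cluster point $x^*$ has $P(x^*)=0$ and $\varphi(x^*)+\|x^*-\bar x\|^2\le\varphi(\bar x)$, which forces $x^*=\bar x$. Thus $x^k\to\bar x$.

For large $k$, the family $\mathcal B$ is independent at $x^k$, and by (i) its gradients there span those of $\mathcal E$. Fermat's rule therefore gives a solution $y$ of

$$
\nabla\varphi(x^k)+2(x^k-\bar x)+\sum_{c\in\mathcal B\cup\mathcal S}y_c\nabla c(x^k)=0,\qquad y_{g_i}\ge0\quad(i\in I_g).\tag{2}
$$

*Take a sparsest solution.* Choose a solution $y^k$ of (2) for which $\mathcal S_k=\{c\in\mathcal S:y^k_c\ne0\}$ has the fewest elements. Then $\mathcal B\cup\mathcal S_k$ is independent at $x^k$. Indeed, a nontrivial linear relation $v$ among these gradients would have $v_c\ne0$ for some $c\in\mathcal S_k$. Choose such a $c$ with $|y^k_c/v_c|$ least. Subtracting $(y^k_c/v_c)v$ from $y^k$ removes $c$ and reverses no sign on $\mathcal S$, so it gives a sparser solution.

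*Pass to the limit.* Suppose that $\|y^k\|\to\infty$ and $y^k/\|y^k\|\to w\ne0$ along a subsequence. By (2), $\sum_c w_c\nabla c(\bar x)=0$ and $w_{g_i}\ge0$. The family $\mathcal C=\{c\in\mathcal S:w_c\ne0\}$ contains no $H_\ell$, so (ii) makes $\mathcal B\cup\mathcal C$ dependent at $x^k$ for large $k$. This is impossible, because $\mathcal C\subseteq\mathcal S_k$ for large $k$ in the subsequence.

Hence $\{y^k\}$ is bounded. By (2), any cluster point, completed by zeros, is a multiplier with $\beta_\ell=0$ on $I_{GH}$. □

We also recover [1] (Theorem 2).

**Corollary 1.** *A local minimizer of (1) at which MPSC-LI holds is S-stationary.*

**Proof.** Apply Theorem 1 to $(I_{GH},\emptyset)$ and to $(\emptyset,I_{GH})$. By uniqueness, the two multipliers coincide. □

## 4. The Approximation Method

For $t>0$ and $\epsilon_1,\dots,\epsilon_s>0$, the approximating problem of [1] is

$$
\min\ f(x)+\sum_{r=1}^s(|D_r^Tx|+\epsilon_r)^p\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad -t\le G_\ell(x)H_\ell(x)\le t\ \ (\ell\in\mathcal K).\tag{3}
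$$

**Standing assumption.** We have $t_k\to0$ and $\epsilon^k\to0$, the point $x^k$ is a KKT point of (3) for the parameters $(t_k,\epsilon^k)$, and $x^k\to\bar x$.

The point $\bar x$ is then feasible for (1). The requirement $\epsilon^k\to0$ is not stated in [1], but it cannot be omitted. For example, take no constraints, $n=1$, $D=1$, $\epsilon=1$ and $f(x)=-p2^{p-1}x$. Then $x=1$ is stationary for (3) but not for (1). The counterexamples below all allow $\epsilon^k\to0$.

With all functions evaluated at $x^k$ and $\operatorname{sign}0=[-1,1]$, the KKT conditions are

$$
\begin{gathered}
\nabla f+\sum_r\lambda_r^kD_r+\sum_i\mu_i^k\nabla g_i+\sum_j\nu_j^k\nabla h_j+\sum_\ell\xi_\ell^k\nabla(G_\ell H_\ell)=0,\\
\lambda_r^k\in p(|D_r^Tx^k|+\epsilon_r^k)^{p-1}\operatorname{sign}(D_r^Tx^k),\qquad \mu_i^k\ge0,\qquad \mu_i^kg_i=0,\qquad \xi_\ell^kG_\ell H_\ell=|\xi_\ell^k|t_k .
\end{gathered}\tag{4}
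$$

Put

$$\alpha_\ell^k=\xi_\ell^kH_\ell(x^k),\qquad \beta_\ell^k=\xi_\ell^kG_\ell(x^k),\qquad z^k=(\lambda^k_{I_{D0}},\mu^k_{I_g},\nu^k,\alpha^k,\beta^k).$$

Since $\epsilon^k\to0$, and $\mu_i^k=0$ for $i\notin I_g$ and large $k$, the conditions (4) give

$$\Gamma(x^k,z^k)\to-\nabla\varphi(\bar x).\tag{5}$$

We first prove [1] (Theorem 7), by the normalization argument also used in [1,4].

**Theorem 2.** *Under the standing assumption and MPSC-MF at $\bar x$, the sequence $\{z^k\}$ is bounded and each of its cluster points is a multiplier. In particular, $\bar x$ is W-stationary.*

**Proof.** For $\ell\in I_G$ we have $\beta_\ell^k=\alpha_\ell^k\,G_\ell(x^k)/H_\ell(x^k)$, and the quotient tends to zero. The symmetric statement holds on $I_H$. Thus all cluster points of $z^k$ and of $z^k/\|z^k\|$ are admissible. If $\{z^k\}$ were unbounded, (5) would give an admissible unit vector $z$ with $\Gamma(\bar x,z)=0$, contrary to MPSC-MF. The remaining assertion follows from (5). □

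The next condition is [1] (Definition 9).

**Definition 3.** Let $f,g_i,h_j,G_\ell,H_\ell$ be $C^2$, and evaluate all functions at $x^k$. Put

$$
W_k=\nabla^2f+p(p-1)\sum_r(|D_r^Tx^k|+\epsilon_r^k)^{p-2}D_rD_r^T+\sum_i\mu_i^k\nabla^2g_i+\sum_j\nu_j^k\nabla^2h_j+\sum_\ell\xi_\ell^k\nabla^2(G_\ell H_\ell).
$$

Let $\mathcal T_k$ be the subspace orthogonal to $D_r$ ($r\in I_{D0}$), to $\nabla g_i$ ($i\in I_g$), to all $\nabla h_j$, and to those $\nabla(G_\ell H_\ell)$ with $|G_\ell H_\ell|=t_k$. The *second-order necessary condition* holds at $x^k$ if $d^TW_kd\ge0$ for all $d\in\mathcal T_k$.

One could instead take $I_{D0}$ and $I_g$ at $x^k$. For large $k$ this only enlarges $\mathcal T_k$, so Theorem 3 below covers that reading too. In our examples the two readings agree.

According to [1] (Theorem 8), MPSC-MF at $\bar x$ and the second-order necessary condition for all large $k$ imply S-stationarity. The following example refutes this. It is in the spirit of the minimizer that is not strongly stationary in [11].

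**Example 1.** Let $n=4$, $D=(0,0,0,1)$, $a>0$, and

$$f=-x_1-x_2+ax_3,\quad g_1=x_1-x_2-x_3,\quad g_2=x_2-x_1-x_3,\quad G=x_1,\quad H=x_2 .$$

MPSC-MF holds at $\bar x=0$. Indeed, the third coordinate of $\Gamma(0,z)=0$ gives $\mu_1+\mu_2=0$, so $\mu=0$ and then $z=0$.

For any $t_k\downarrow0$ and any $\epsilon^k>0$, the point $x^k=(\sqrt{t_k},\sqrt{t_k},0,0)$ satisfies (4) with

$$\lambda^k=0,\qquad \mu_1^k=\mu_2^k=a/2,\qquad \xi^k=1/\sqrt{t_k}.$$

Here $\mathcal T_k=\{0\}$, so the second-order necessary condition holds. However, every multiplier at $0$ satisfies

$$\mu_1+\mu_2=a,\qquad \alpha=1-(\mu_1-\mu_2),\qquad \beta=1+(\mu_1-\mu_2).$$

Since $\alpha+\beta=2$, the limit is not S-stationary. For $a=1/2$ we have $\alpha,\beta\ge1/2$, so it is not even M-stationary.

For $a=1$, every feasible point of (3) has $x_3\ge|x_1-x_2|$, and hence $f\ge-2\min\{x_1,x_2\}\ge-2\sqrt{t_k}$. In this case $x^k$ is a global minimizer of (3). Thus no other necessary optimality condition for (3) can rescue S-stationarity under MPSC-MF.

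The argument in [1] actually invokes MPSC-LI. It also divides by a limiting multiplier $\bar\beta_\ell$, which may vanish. The following theorem is what we can prove under MPSC-LI.

**Theorem 3.** *Under the standing assumption, let $f,g_i,h_j,G_\ell,H_\ell$ be $C^2$. Suppose that MPSC-LI holds at $\bar x$ and that the second-order necessary condition holds at $x^k$ for all large $k$. Then*

$$|\xi_\ell^k|=O(t_k^{-1/3})\qquad(\ell\in\mathcal K),\tag{6}$$

*and $\bar x$ is M-stationary. If in addition $\|x^k-\bar x\|=o(t_k^{1/3})$, then $\bar x$ is S-stationary.*

**Proof.** By Theorem 2, $\{z^k\}$ is bounded. For $\ell\in I_G$, the number $\xi_\ell^k=\alpha_\ell^k/H_\ell(x^k)$ is therefore bounded, and similarly for $\ell\in I_H$.

Fix $\ell\in I_{GH}$. By MPSC-LI, the family

$$\{D_r^Tx\}_{r\in I_{D0}}\cup\{g_i\}_{i\in I_g}\cup\{h_j\}_{j\in\mathcal J}\cup\{G_{\ell'}H_{\ell'}\}_{\ell'\in I_G\cup I_H}\cup\{G_{\ell'},H_{\ell'}\}_{\ell'\in I_{GH}}$$

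is independent at $\bar x$. Its Jacobian $A_k$ at $x^k$ thus has the uniformly bounded right inverse $A_k^T(A_kA_k^T)^{-1}$ for large $k$. So there is a bounded sequence $d^k$ with

$$\nabla G_\ell(x^k)^Td^k=\beta_\ell^k,\qquad \nabla H_\ell(x^k)^Td^k=-\alpha_\ell^k,$$

and with $d^k$ orthogonal to all other rows of $A_k$. Since $H_\ell(x^k)\beta_\ell^k-G_\ell(x^k)\alpha_\ell^k=0$, we have $d^k\in\mathcal T_k$.

The term of $W_k$ with the factor $p(p-1)$ is negative semidefinite. Moreover, for every $\ell'$,

$$\xi_{\ell'}^k\nabla^2(G_{\ell'}H_{\ell'})=\alpha_{\ell'}^k\nabla^2G_{\ell'}+\beta_{\ell'}^k\nabla^2H_{\ell'}+\xi_{\ell'}^k\big(\nabla G_{\ell'}\nabla H_{\ell'}^T+\nabla H_{\ell'}\nabla G_{\ell'}^T\big).$$

Apart from the negative semidefinite term, only the last summand with $\ell'\in I_{GH}$ can be unbounded in $W_k$. Its value on $d^k$ is zero unless $\ell'=\ell$. Using the last identity in (4), we obtain

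$$0\le(d^k)^TW_kd^k\le O(1)-2\xi_\ell^k\alpha_\ell^k\beta_\ell^k=O(1)-2|\xi_\ell^k|^3t_k .$$

This proves (6). For $\ell\in I_{GH}$ it follows that

$$|\alpha_\ell^k\beta_\ell^k|=|\xi_\ell^k|^2t_k=O(t_k^{1/3}),\qquad |\alpha_\ell^k|+|\beta_\ell^k|=O\big(t_k^{-1/3}\|x^k-\bar x\|\big),$$

where the second estimate uses $G_\ell(\bar x)=H_\ell(\bar x)=0$. Both stationarity assertions now follow by passing to a cluster point of $z^k$. □

The additional assumption for S-stationarity cannot be dropped, and $o$ cannot be replaced by $O$.

**Example 2.** Consider minimizing $-x_1+\phi(y)$ subject to $|x_1y|\le t$. Suppose that $y>0$ and $\phi'(y)<0$, and put

$$x_1=-y\phi'(y),\qquad t=-y^2\phi'(y),\qquad \xi=1/y.$$

Then $(x_1,y)$ is a KKT point with multiplier $\xi$. The tangent subspace is spanned by $(\phi'(y),1)$, so the second-order necessary condition reads

$$\phi''(y)+2\phi'(y)/y\ge0.\tag{7}$$

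We use this computation twice.

(a) Let $n=2$, $p=1/2$, $D=(0,1)$, and

$$G=x_1,\qquad H=x_2-1,\qquad f=-x_1-\tfrac12x_2+\tfrac9{40}(x_2-1)^2 .$$

With $y=x_2-1>-1$, problem (3) has the above form, where

$$\phi(y)=(1+y+\epsilon)^{1/2}-\tfrac12(1+y)+\tfrac9{40}y^2 .$$

At $y=\epsilon$ we have $\phi'=-\epsilon/20+O(\epsilon^2)$ and $\phi''=1/5+O(\epsilon)$. The left side of (7) is therefore $1/10+O(\epsilon)$, which is positive for small $\epsilon$.

Letting $\epsilon^k\downarrow0$ gives second-order points $x^k\to\bar x=(0,1)$ with $t_k\sim(\epsilon^k)^3/20$. Hence $\|x^k-\bar x\|\sim(20t_k)^{1/3}$ and $\xi^k\sim(20t_k)^{-1/3}$. MPSC-LI holds at $\bar x$, and the unique multiplier is $(\alpha,\beta)=(1,0)$. Thus $\bar x$ is not S-stationary, and the order in (6) is attained.

(b) The failure also occurs for every choice of $\epsilon^k$. Let $n=3$, $D=(0,0,1)$, $G=x_1$, $H=x_2$ and $f=-x_1+\phi(x_2)$, with the $C^2$ function

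$$\phi(y)=\int_0^y u^3\sin(1/u)\,du .$$

Take $x_3^k=0$, $\lambda^k=0$ and $x_2^k=y_k=(2\pi k+5\pi/4)^{-1}$ for $k\ge1$. Then $\phi'(y_k)=-y_k^3/\sqrt2<0$, and the left side of (7) equals $(y_k-5y_k^2)/\sqrt2>0$. Here $t_k=y_k^5/\sqrt2\to0$ and $x^k\to0$. MPSC-LI holds at $0$, and the unique multiplier again has $(\alpha,\beta)=(1,0)$.

## 5. Conclusions

The optimality theorem of [1] holds at full strength. It follows from one smooth penalty on one branch and the choice of a sparsest multiplier.

The convergence theorem of [1] does not hold as stated. When both approximation parameters vanish, MPSC-MF gives W-stationarity, and the second-order necessary condition does not improve this to M-stationarity. For $C^2$ data, MPSC-LI and the second-order necessary condition give M-stationarity. S-stationarity then follows from the further rate assumption $\|x^k-\bar x\|=o(t_k^{1/3})$, which cannot be weakened to $O(t_k^{1/3})$.
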